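# The trade-off between storage and subgradient evaluations for convex functions whose subgradients lie near a subspace

Claude

*Autonomous unpublished manuscript*

**Abstract** Subspace methods exploit gradients that span few directions, but they store an $n$-vector for each direction. This paper determines the price of storing less. Let $f$ be convex and 1-Lipschitz on $\Re^n$, with a minimizer in the unit ball and all subgradients within distance $\eta$ of an unknown $r$-dimensional subspace. Suppose that $\eta\le\varepsilon\le1/r$, and that $n/r^2$ and $m$ exceed constant multiples of fixed powers of $\ln(n/\varepsilon)$. It is shown that, up to logarithmic factors,

$$r+r\left(\frac{r\eta^2}{m\varepsilon^2}\right)^{1/3}$$

evaluations are necessary and sufficient for a randomized algorithm with $mn$ bits of storage to reach accuracy $\varepsilon$. Only the bits kept between evaluations are counted; computation and a read-only random string are free. The upper bound is attained by a subspace trust region method. The lower bound holds for all algorithms and uses nondifferentiable functions. A corresponding result is proved for strongly convex functions with bounded condition number on the orthogonal complement of an unknown subspace.

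**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

We study the unconstrained problem

$$\min_{x\in\Re^n}f(x),\tag{1}$$

where $f$ is convex and $n$ is large. An evaluation at $x$ returns $f(x)$ and one subgradient $g(x)$.

In many large problems the gradients have few significant directions. Siegel [19] and Gill and Leonard [8] exploited this in line search quasi-Newton methods. Wang and Yuan [22] proved that quasi-Newton trust region steps also lie in the span of the computed gradients, provided the initial matrix is a positive multiple of the identity. Their algorithm keeps a basis of this span and enlarges it only when a new gradient has a significant component outside it. In their large test problems the basis usually had far fewer than $n$ columns.

A basis of $r$ directions still occupies $nr$ numbers, whereas limited memory methods [11] keep a few $n$-vectors. We ask how much of the benefit of a small gradient subspace survives when its basis cannot be stored.

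Let $\|\cdot\|$ be the Euclidean norm. Denote by $\mathcal F(n,r,\eta)$ the class of convex 1-Lipschitz functions on $\Re^n$ that have a minimizer $x^*$ with $\|x^*\|\le1$ and satisfy

$$\operatorname{dist}(g,V)\le\eta,\qquad\forall\,x\in\Re^n,\ g\in\partial f(x),\tag{2}$$

for some subspace $V$ of dimension at most $r$. The algorithm knows $r$ and $\eta$, but not $V$. Storage is measured as in Woodworth and Srebro [23] and Marsden et al. [12].

**Algorithm 1** (A Model Algorithm with $M$ Bits of Storage)

*Step 1.* Draw a random string, which can be read at any time free of charge. Set $\sigma_1=0\in\{0,1\}^M$ and $k:=1$.

*Step 2.* Choose $x_k\in\Re^n$ as a function of $k$, $\sigma_k$ and the random string.

*Step 3.* Evaluate $f(x_k)$ and $g(x_k)$. Choose $\sigma_{k+1}\in\{0,1\}^M$ as a function of these, $k$, $\sigma_k$ and the random string. Set $k:=k+1$ and go to Step 2.

The maps in Steps 2 and 3 are arbitrary Borel maps, so the iterates need not lie in the span of the gradients. We write $M=mn$. The *complexity* of a class is the least $T$ for which some such algorithm achieves

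$$\min_{k\le T}f(x_k)\le f(x^*)+\varepsilon$$

with probability at least $2/3$, for every $f$ in the class and every fixed Borel selection $g(\cdot)$ of subgradients.

Throughout, $c$ and $C$, with or without subscripts, are positive absolute constants. Put $L=\ln(n/\varepsilon)$ and $\chi=\eta/\varepsilon$. Our main result (Theorems 3.1 and 4.1) is that, if

$$r\ge2,\qquad0\le\eta\le\varepsilon\le1/r,\qquad n\ge C_0r^2L^3,\qquad m\ge C_0L,$$

then the complexity $T$ of $\mathcal F(n,r,\eta)$ satisfies

$$c\,r\left[1+\Big(\frac{\chi^2r}{m}\Big)^{1/3}\right]\le T\le CL^4\,r\left[1+\Big(\frac{\chi^2r}{m}\Big)^{1/3}\right].\tag{3}$$

Up to logarithmic factors, this has three consequences.

- When $\eta=\varepsilon$, the storage $nr$ of a full basis is necessary for the optimal count of $r$ evaluations.
- In the same case, dividing that storage by $q\le r$ multiplies the count by $q^{1/3}$. Linear storage thus gives $r^{4/3}$ evaluations.
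- When $\eta\le\varepsilon/\sqrt r$, linear storage is as good as unlimited storage.

The closest upper bound that we know is the cutting plane method of Gladin [9]. Its cost depends on the number of gradient directions discovered, and it stores a basis of them. The subgradient method has linear storage, but its guarantee is $O(\varepsilon^{-2})$ evaluations [17].

Lower bounds under storage restrictions began with Marsden et al. [12]. They were strengthened by Blanchard, Zhang and Jaillet [2], Chen and Peng [6], and Menart, Nikolov and Shamir [13]. In particular, nearly quadratic storage is needed for a nearly optimal count on general convex functions [13]. Related algorithms, and stronger bounds for feasibility problems, are given in [1,3,24]. These works concern the case $r=n$. Embedding their instances in a space of dimension $n\gg r^2$ gives no trade-off, because one $n$-vector then takes more room than a whole cutting plane model in $r$ variables. To our knowledge, (3) is the first polynomial trade-off for a class of convex minimization problems whose two sides match, up to logarithms, at all storage levels from nearly linear upwards.

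Our algorithm draws on several known ideas: random embeddings [21], recovery of a full-length step from a projected problem [25], and acceleration of minimization over small balls [5] with a segment search [18]. The exponent $1/3$ arises as it does in parallel optimization [4]. A step in a random subspace is mostly orthogonal to $V$, and the main difficulty is that this part changes $f$ by more than the decrease sought. We therefore give all trial steps the same length, which makes the change nearly the same for all of them.

The hard functions combine a steep wall with the function of Nemirovski [15], as in [12]. When $n\gg r$, such a wall is easy to avoid. We add a fresh random combination of the wall normals to each useful direction, and show that removing it takes either much storage or order $r$ evaluations.

The plan is as follows. Section 2 gives the properties of random subspaces that we need. The algorithm is analyzed in Sect. 3, and the lower bound is proved in Sect. 4. Section 5 treats strongly convex functions.

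## 2 Subspace properties of the subgradients

We use three standard estimates; see [20, Proposition 5.34 and Corollary 5.35] and [7, Lemma 2.2].

**(P1)** A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda^2)}$.

**(P2)** For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability at most $2e^{-t^2/2}$.

**(P3)** Let $X$ be the squared norm of the projection of a uniformly random unit vector of $\Re^p$ onto a fixed subspace of dimension $q<p$. Both $\Pr(X\le bq/p)$ for $b<1$ and $\Pr(X\ge bq/p)$ for $b>1$ are at most $e^{q(1-b+\ln b)/2}$.

In this section and the next, $f\in\mathcal F(n,r,\eta)$, $0<\varepsilon\le1/2$, $n\ge C_0r^2L^3$ and $m\ge C_0L$. We may assume $\varepsilon/n\le\eta\le1$, since increasing $\eta$ enlarges the class. Define

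$$\varepsilon_M=\Big(\frac\varepsilon n\Big)^{20},\qquad\nu=C_1\eta\sqrt L,\qquad s=\Big\lfloor c_1\min\Big\{\frac{mn}{rL^3},\frac nL\Big\}\Big\rfloor,$$

$$\rho=\frac{\varepsilon}{8\eta},\qquad\delta=\frac\rho2\sqrt{\frac sn},\qquad\tau=\delta\nu.$$

We choose $C_1$ large, then $c_1$ small, and finally $C_0$ large. Then $\tau\le\varepsilon/44$, the ratio $s/(rL)$ is as large as we wish, and $\nu,\delta,\tau$ lie in $[\varepsilon/n,n]$.

For use in Sect. 5, we allow $g(x)$ to be only an $\varepsilon_M$-subgradient, which means that

$$f(u)\ge f(x)+g(x)^T(u-x)-\varepsilon_M,\qquad\forall\,u\in\Re^n.$$

Such a vector still has norm at most 1 and lies within $\eta$ of $V$. We also allow it to be delivered with an error of norm at most $\varepsilon_M$.

Let $P$ be the orthogonal projector onto $V$, and let $Q=I-P$. By (2), $f$ is $\eta$-Lipschitz along $V^\perp$. Hence

$$F(x)=\mathbb E\,f(x+\rho Q\zeta),\qquad\zeta\sim N(0,I/n),$$

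is convex and 1-Lipschitz, and $f\le F\le f+\varepsilon/8$. The function $F$ appears only in the analysis.

Let $S\in\Re^{n\times s}$ have independent $N(0,1/n)$ entries, and put $E=\sqrt{n/s}\,S^TP$. Given $y,z\in\Re^n$, define

$$x(t,w)=y+t(z-y)+\rho Sw,\qquad p(t,w)=y+t(z-y)+2\delta E^Tw.$$

Then $x(t,w)=p(t,w)+\rho QSw$. Let $\mathcal T$ be the set of multiples of $\varepsilon_M$ in $[0,1]$. Let $\mathcal W$ be a fixed $\varepsilon_M$-net of the unit sphere of $\Re^s$, consisting of at most $(3/\varepsilon_M)^s$ unit vectors.

The following lemma uses concentration and a net, as in Milman's proof of Dvoretzky's theorem [14].

**Lemma 2.1** *Fix $y,z,p^-\in\Re^n$, and let $\mathcal U=\{x^*,p^-\}\cup p(\mathcal T\times\mathcal W)$. With probability at least $1-\varepsilon_M$,*

$$\|S\|\le3,\qquad0.99\|Pv\|\le\|Ev\|\le1.01\|Pv\|\quad\forall\,v\in\Re^n,\tag{4}$$

*and for every $(t,w)\in\mathcal T\times\mathcal W$ the vectors $x=x(t,w)$, $p=p(t,w)$ and $g=g(x)$ satisfy*

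$$f(x)\le F(p)+\tau,\qquad F(u)\ge F(p)+g^T(u-p)-2\tau\quad\forall\,u\in\mathcal U,\tag{5}$$

$$\sqrt{n/s}\,S^Tg=Eg+\beta w+e,\qquad|\beta|\le3\sqrt n,\quad\|e\|\le\nu/8.\tag{6}$$

*Proof* The bounds (4) follow from (P2).

The set $\mathcal U$ depends on $S$ only through $PS$, which is independent of $QS$. Condition on $PS$, and fix $u\in\mathcal U$ and $w\in\mathcal W$. Since $\|w\|=1$, the variable $f(u+\rho QSw)$ has mean $F(u)$. It is a function of a standard Gaussian vector with Lipschitz constant $\eta\rho/\sqrt n=2\eta\delta/\sqrt s$. By (P1),

$$|f(u+\rho QSw)-F(u)|\le\tau/2,\tag{7}$$

except with probability $2\exp(-C_1^2sL/32)$. There are at most $e^{CsL}$ pairs $(u,w)$. For large $C_1$, therefore, (7) holds for all of them except with probability $\varepsilon_M/3$.

Taking $u=p$ in (7) gives the first part of (5). The second part follows from (7) and

$$f(u+\rho QSw)\ge f(x)+g^T(u-p)-\varepsilon_M.$$

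For (6), put

$$\beta=\sqrt{n/s}\,w^TS^TQg,\qquad e=\sqrt{n/s}\,(I-ww^T)S^TQg.$$

The bound on $\beta$ follows from (4). For fixed $(t,w)$, the vector $g$ is a function of $Sw$, which is independent of $S(I-ww^T)$. Given $Sw$, the vector $e$ is thus centered Gaussian with covariance at most $\eta^2I/s$. By (P1), $\|e\|\le\nu/8$ except with probability $2\exp(-cC_1^2sL)$. A union bound completes the proof. □

Thus, on the sphere $\|w\|=1$, the computed vectors behave as subgradients of the single function $F$. Their reductions lie near the range of $E$, apart from the radial term $\beta w$. This term can be large, and the algorithm will eliminate it.

The next lemma bounds the number of directions accepted by a threshold test like that of [22].

**Lemma 2.2** *Suppose that $a_1,\dots,a_j\in\Re^s$ have norms at most $2+\nu$ and lie within $\nu/4$ of a subspace of dimension at most $r$. If each is at distance more than $\nu$ from the span of its predecessors, then $j\le4rL$.*

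*Proof* We may assume $j\ge2r$. The product of the singular values of $[a_1,\dots,a_j]$ exceeds $\nu^j$. The first $r$ of them are at most $\sqrt n(2+\nu)$. The squares of the others sum to at most $j\nu^2/16$, so the geometric mean of these other singular values is at most $\nu/2$. It follows that

$$2^{j-r}\le\big(\sqrt n\,(1+2/\nu)\big)^r\le(n/\varepsilon)^{2r},$$

which gives the result. □

## 3 The algorithm

Each iteration solves a trust region subproblem around a segment $[y,z]$. We use the center of gravity method in a growing subspace. As in [9], symmetry keeps the center in the coordinates discovered so far. The cuts are then combined into an accuracy certificate in the sense of [16].

Put $d=\lceil10rL\rceil$ and $D=[0,1]\times\{\omega\in\Re^d:\|\omega\|\le1/2\}$. Every stored number is rounded to a multiple of $\varepsilon_M$.

**Algorithm 2** (The Trust Region Subproblem)

*Step 1.* Given $y,z$, draw a new matrix $S$. Set $Z=0\in\Re^{s\times d}$ and $\Omega=D$.

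*Step 2.* Let $(t,\omega)$ be the centroid of $\Omega$. Draw $q$ uniformly from the unit vectors orthogonal to the columns of $Z$. Set

$$w=Z\omega+\sqrt{1-\|\omega\|^2}\,q.$$

*Step 3.* Let $(\hat t,\hat w)$ be a nearest point of $\mathcal T\times\mathcal W$ to $(t,w)$. Evaluate $g$ at $x(\hat t,\hat w)$. Record $\alpha=g^T(z-y)$ and $b=\sqrt{n/s}\,S^Tg$.

*Step 4.* If $\|(I-ZZ^T-qq^T)b\|>\nu$, replace the first two zero columns of $Z$ by $q$ and by this residual, normalized. Then go to Step 2.

*Step 5.* Define the cut

$$l(t',\omega')=\alpha(t'-t)+2\delta h^T(\omega'-\omega),\qquad h=Z^Tb-\frac{q^Tb}{\sqrt{1-\|\omega\|^2}}\,\omega,$$

and set $\Omega:=\Omega\cap\{l\le0\}$. If fewer than $50(d+1)L$ cuts have been made, go to Step 2.

*Step 6.* Index the cuts by $i$. Choose weights $\theta_i\ge0$ with sum 1 that maximize $\min_D\sum\theta_il_i$. Repeat the evaluations that gave the cuts, and accumulate $\tilde g=\sum\theta_ig_i$. Return $\tilde g$ and $\bar y=y+(\sum\theta_i\hat t_i)(z-y)$.

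The set $\Omega$ is invariant under a change of sign of any coordinate of $\omega$ whose column in $Z$ is zero. These coordinates of the centroid therefore vanish, and $\|w\|=1$. The vector $q$ extends the step to the boundary, much as an eigenvector does in the hard case of the quadratic trust region subproblem.

The run is abandoned if $Z$ runs out of columns or a number to be stored exceeds $1/\varepsilon_M$ in magnitude. Neither happens on the event of the following lemma.

**Lemma 3.1** *Fix $y,z,p^-$ with $\|y\|,\|z\|\le(n/\varepsilon)^5$. Algorithm 2 makes $O(rL^2)$ evaluations. With probability at least $1-(\varepsilon/n)^{18}$, there are vectors $g,\bar p$ and a number $\bar F\ge F(\bar p)$ with the following properties. We have $\|\tilde g-g\|\le(\varepsilon/n)^{18}$, one of the evaluation points satisfies $f(x)\le\bar F+\tau$, and*

$$F(u)\ge\bar F+g^T(u-v)+0.99\delta\|g\|-11\tau,\qquad u\in\{x^*,p^-\},\ v\in[y,z],\tag{8}$$

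$$\|\bar p-\bar y\|\le1.04\delta,\qquad g^T(\bar p-\bar y)\le-0.99\delta\|g\|+11\tau.\tag{9}$$

*Proof* The number of evaluations is clear. Assume the conclusions of Lemma 2.1. In Step 2, $q$ is uniform on the unit sphere of a space of dimension at least $s/2$, while $(I-ZZ^T)E$ has rank at most $r$. By (P3), except with probability $\varepsilon_M$ at each pass,

$$|q^Ta|\le0.01\|(I-ZZ^T)a\|,\qquad\forall\,a\in\operatorname{range}(E).\tag{10}$$

Assume this at every pass.

Consider one pass, and put $a=Eg$. Including the rounding errors in (6), we have

$$b=a+\beta w+e,\qquad\|e\|\le\nu/4.$$

If Step 4 enlarges $Z$, then $a+e$ is at distance more than $\nu$ from the old range of $Z$ and belongs to the new one. By Lemma 2.2 this happens at most $4rL$ times, so $d$ columns suffice.

Suppose instead that the pass makes a cut. The part of $a$ orthogonal to $Z$ and $q$ then has norm at most $5\nu/4$. Hence (10) gives $\|(I-ZZ^T)a\|\le1.3\nu$. The linear map $b\mapsto h$ annihilates $w$, so

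$$h-Z^Ta=Z^Te-\frac{q^T(a+e)}{\sqrt{1-\|\omega\|^2}}\,\omega,$$

which has norm at most $\nu/2$. Therefore $\|a-Zh\|\le2\nu$.

Let $Z_*$ be the final value of $Z$. Then $Z_*h=Zh$ and $(Zh)^Tw=h^T\omega$. With $p_i=p(\hat t_i,\hat w_i)$, it follows that

$$\big|\,l_i(t',Z_*^Tw')-g_i^T\big(p(t',w')-p_i\big)\big|\le7\tau\tag{11}$$

for $t'\in[0,1]$ and $\|w'\|\le1/2$. Here $2\delta\cdot2\nu\cdot\frac32=6\tau$ comes from the last estimate, and rounding contributes less than $\tau$.

Next we show that $\max_il_i\ge-\tau$ on $D$. This is clear if some $l_i$ vanishes identically. Otherwise we use Grünbaum's theorem [10]: a halfspace bounded by a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. The final set $\Omega$ thus has volume less than $\varepsilon_M^{d+1}\operatorname{vol}(D)$. Each $l_i$ varies by at most $\tau/\varepsilon_M$ on $D$. If all $l_i$ were below $-\tau$ at a point $\pi\in D$, then $\Omega$ would contain $\pi+\varepsilon_M(D-\pi)$, which is impossible.

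By the minimax theorem, $\sum\theta_il_i\ge-\tau$ on $D$. Define

$$g=\sum\theta_ig_i,\qquad\bar p=\sum\theta_ip_i,\qquad\bar F=\sum\theta_iF(p_i).$$

Then $\bar F\ge F(\bar p)$ by convexity. Only rounding separates $\tilde g$ from $g$, and the first part of (5) gives the required evaluation point.

Average (11) and minimize over $w'$. Since $\|Eg\|\ge0.99(\|g\|-\eta)$ and $\delta\eta\le\tau$, we obtain

$$\sum\theta_ig_i^Tp_i\le g^Tv-\delta\|Eg\|+8\tau\le g^Tv-0.99\delta\|g\|+9\tau\tag{12}$$

for all $v\in[y,z]$. Averaging the second part of (5) and using (12) proves (8).

Now apply the second part of (5) to the $i$th cut with $u=p_j$, and average with weights $\theta_i\theta_j$. This gives $g^T\bar p\le\sum\theta_ig_i^Tp_i+2\tau$. Together with (12) for $v=\bar y$, it proves the second part of (9). Finally, (4) and (10) give $\|E^Tw\|\le1.01(0.5+0.01)$ at every pass, which proves the first part. □

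The point $\bar p$ depends on the unknown projector $P$, so the algorithm cannot form it. However, (9) shows that it is close to $\bar y-\delta g/\|g\|$ when $\|g\|$ is large. The remaining error is covered by the next trust region. This leads to the following method, where $C_2$ is large and

$$K=\big\lceil C_2\big((L/\delta)^{2/3}+L+\nu^2/\varepsilon^2\big)\big\rceil.\tag{13}$$

**Algorithm 3** (The Subspace Trust Region Algorithm with Limited Storage)

*Step 1.* Set $y_1=z_1=0$ and $k:=1$.

*Step 2.* Apply Algorithm 2 to $y_k,z_k$ to obtain $\tilde g_k$ and $\bar y_k$. If $\tilde g_k=0$, stop.

*Step 3.* If $\|\tilde g_k\|\ge1200\nu$, accept the step and set $y_{k+1}=\bar y_k-\delta\tilde g_k/\|\tilde g_k\|$. Otherwise set $y_{k+1}=y_k$.

*Step 4.* Set $z_{k+1}=z_k-\tilde g_k/(\sqrt K\|\tilde g_k\|)$. If $k<K$, set $k:=k+1$ and go to Step 2.

**Theorem 3.1** *Let $r\ge1$, $0<\varepsilon\le1/2$, $0\le\eta\le1$, $n\ge C_0r^2L^3$ and $m\ge C_0L$. In the model of Algorithm 1, Algorithm 3 uses at most $mn$ bits and at most*

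$$CL^4\,r\left[1+\chi^2+\Big(\frac{\chi^2r}{m}\Big)^{1/3}\right]\tag{14}$$

*evaluations. For every $f\in\mathcal F(n,r,\eta)$, with probability at least $1-n^{-2}$, one of its evaluation points satisfies $f(x)\le f(x^*)+\varepsilon$.*

*Proof* Between evaluations we store $y_k$, $z_k$, the accumulator for $\tilde g_k$, some counters, and the records $(\alpha,b)$ of the current subproblem. Everything else is recomputed from these and the random string. The total is $O(nL+rsL^3)$ bits, which is at most $mn$ by the choice of $c_1$ and $C_0$.

There are $O(KrL^2)$ evaluations. Since $1/\delta=16\chi\sqrt{n/s}$ and $n/s\le C(rL^3/m+L)$, this gives (14). Raising $\eta$ to $\varepsilon/n$, if necessary, changes only the constant.

We have $K\le(n/\varepsilon)^3$, $\|z_k\|\le2\sqrt K$ and $\|y_k\|\le2\sqrt K+2K\delta\le(n/\varepsilon)^5$. At iteration $k$ we apply Lemma 3.1, conditionally on the past. We take $p^-$ to be the point $\bar p$ of the last accepted step, or $0$ if there is none. The conclusions hold at all iterations with probability at least $1-n^{-2}$.

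We claim that $\|y_k-p^-\|\le\delta/2$ for all $k$. This holds initially, and a rejected step changes neither point. At an accepted step, $11\tau\le0.01\delta\|g_k\|$, so (9) yields

$$\Big\|\bar p_k-\bar y_k+\delta\frac{g_k}{\|g_k\|}\Big\|^2\le(1.04^2-1.96+1)\delta^2<(0.4\delta)^2.$$

Allowing for rounding, the claim follows. Hence (8), with $u=p^-$ and $v=y_k$, shows that every accepted step satisfies

$$F(p^-)\ge\bar F_k+0.4\delta\|g_k\|.\tag{15}$$

Suppose that no evaluation point is $\varepsilon$-optimal. Then

$$\Delta_k\equiv\bar F_k-F(x^*)\ge\varepsilon-\tau-\varepsilon/8\ge\varepsilon/2.$$

By (8), with $u=x^*$ and $v=z_k$, we have $g_k^T(z_k-x^*)\ge\Delta_k/2$. In particular $\|g_k\|\ge(\varepsilon/n)^3$, so the algorithm does not stop early and the error in normalizing $\tilde g_k$ is negligible. Step 4 then gives

$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-\frac{\Delta_k}{\sqrt K\|g_k\|}+\frac2K.$$

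Summing, we get $\sum_k\Delta_k/\|g_k\|\le3\sqrt K$. Thus at least $K/2$ iterations satisfy

$$\|g_k\|\ge\sqrt K\Delta_k/8\ge\sqrt K\varepsilon/16.\tag{16}$$

By (13), all these steps are accepted.

By (15) and $F(\bar p_k)\le\bar F_k$, the numbers $\Delta_k$ decrease along the accepted steps, starting from $F(0)-F(x^*)\le1$. At a step satisfying (16), they decrease by a factor of at least $1+\delta\sqrt K/20$. Consequently

$$\ln\frac2\varepsilon\ge\frac K2\ln\Big(1+\frac{\delta\sqrt K}{20}\Big)\ge\frac K4\min\Big\{1,\frac{\delta\sqrt K}{20}\Big\}.$$

This contradicts (13) when $C_2$ is large. □

## 4 The lower bound

We begin with a classical bound [17], which does not depend on storage. Its short proof is included for later use.

**Lemma 4.1** *Let $f(x)=\max_{j\le r}|x_j-b_j|$, where the $b_j=\pm r^{-1/2}$ have independent uniform signs. For a suitable subgradient selection, at least $r/3$ evaluations are needed to reach a point with $f(x)<r^{-1/2}$ with probability $2/3$.*

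*Proof* Inspect the $b_j$ in order of decreasing $|x_j|$, and stop at the first $j$ with $b_jx_j\le0$. The maximum is attained at an inspected index, so the answer can be formed from the inspected signs. Each sign inspected for the first time stops the scan with probability at least $1/2$. Hence $T$ evaluations inspect at most $2T$ distinct signs on average. An evaluation with $f(x)<r^{-1/2}$ inspects all $r$ signs. Markov's inequality gives the result. □

Now let $0<\eta\le\varepsilon\le1/r$, $m\ge1$ and $n\ge r^2\ln r$. For a small constant $c_0$, put

$$N=\big\lfloor c_0(\chi^2r/m)^{1/3}\big\rfloor,\qquad\ell=\lfloor r/2\rfloor,\qquad j_0=\lfloor\ell/200\rfloor,\qquad T=\lfloor j_0N/2\rfloor.$$

Assume that $N\ge1$. Then $r\ge c_0^{-3}$ is large, $N\le\ell/8$, and

$$720N^{3/2}\le\chi\sqrt r.\tag{17}$$

Choose the columns of $A=[a_1,\dots,a_\ell]$ and vectors $u_1,\dots,u_N$ from $N(0,I/n)$. Choose $b_1,\dots,b_N$ uniformly from the unit sphere of $\Re^\ell$. All these choices are independent. Put $v_i=u_i+Ab_i$ and

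$$\phi_t(x)=\max\Big\{-3,\ \ \chi(\|x\|-1)-3,\ \ \frac{\|A^Tx\|_\infty}{2\varepsilon}-3,\ \ \max_{i\le t}\Big(6\sqrt N\,v_i^Tx-\frac iN\Big)\Big\}.\tag{18}$$

The third term is a maximum of $2\ell$ affine pieces, which we call walls. An evaluation returns the gradient of the first active piece, in the order written. The hard function is $f=\varepsilon\phi_N$.

By (P2), with probability at least $0.95$, all singular values of $[A,u_1,\dots,u_N]$ lie in $[1/2,2]$. On this event $f$ is 1-Lipschitz, and (2) holds with $V$ the range of this matrix. Moreover, the system

$$A^Tx=0,\qquad u_i^Tx=-\frac1{2\sqrt N}\quad(i=1,\dots,N)$$

has a solution $x^*$ in the unit ball, and $\phi_N(x^*)=-3$. Thus $f\in\mathcal F(n,r,\eta)$, and a point is $\varepsilon$-optimal exactly when $\phi_N(x)\le-2$.

Fix an algorithm and its random string. We define an auxiliary run with stages $t=1,\dots,N$. In stage $t$, evaluations are answered with $\varepsilon\phi_t$. The stage ends when the algorithm proposes a point with

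$$\phi_t(x)\le-\big(t+\tfrac12\big)/N.\tag{19}$$

That point is passed on, unanswered, as the first point of stage $t+1$.

**Lemma 4.2** *With probability at least $0.95$, every answer given during the first $T$ evaluations of the auxiliary run is the answer for $f$.*

*Proof* Until stage $i$ begins, the auxiliary run is independent of $u_i$. Since $n\ge r^2\ln r$ and $TN\le r^2$, (P1) and a union bound give the following with probability at least $0.95$: whenever one of these points $x$ is answered in a stage $t<i$, we have $|u_i^Tx|\le3\|x\|/r$.

For such a point put $H=\phi_t(x)+3$. As (19) fails, $H\ge1$. By (18), $\|x\|\le2H/\chi$ and $\|A^Tx\|\le2H/\sqrt r$. Thus (17) gives, for $i>t$,

$$6\sqrt N\,v_i^Tx-\frac iN\le\frac{48\sqrt N\,H}{\chi\sqrt r}-\frac{t+1}N\le\frac H{6N}-\frac{t+1}N.$$

If $H\le3$, the right side is at most $-(t+\frac12)/N<\phi_t(x)$. If $H>3$, it is less than $H-3=\phi_t(x)$. So the omitted pieces are inactive. □

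Call a stage *short* if it begins at one of the first $T$ points and ends after at most $j_0$ answers. The next lemma is the only place where the storage bound is used.

**Lemma 4.3** *Each stage is short with probability at most $1/10$.*

*Proof* Consider stage $t$, and fix $(b_i,u_i)$ for $i<t$. The configuration at the start of the stage consists of the stored bits and the evaluation number. It is now a function of $A$, and it has at most $2^MT$ relevant values.

Suppose that the conditional probability of a short stage exceeds $1/10$. We repeat the stage many times from the same configuration, and estimate in two ways the probability that all repetitions succeed.

For $J\subset\{1,\dots,\ell\}$ with $|J|=j_0$, let $\pi_J(A)$ be the probability, over $(b_t,u_t)$, that the stage is short and returns only walls with indices in $J$. There is a fixed $J$ with

$$\mathbb E\,\pi_J(A)\ge\frac1{10}\binom{\ell}{j_0}^{-1}\equiv2\beta.$$

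Hence $\Pr(\pi_J(A)\ge\beta)\ge\beta$. Since $\binom{\ell}{j_0}\le(200e)^{\ell/200}$ and $\ell$ is large, $\beta\ge2e^{-\ell/21}$.

Take $h=\lfloor\ell/4\rfloor$ independent copies $(b^i,u^i)$ of $(b_t,u_t)$. Trial $i$ runs stage $t$ with $v^i=u^i+Ab^i$ in place of $v_t$. All trials have the same $A$ and the same starting configuration.

Let $W_0\subset\Re^\ell$ be spanned by $b_1,\dots,b_{t-1}$ and the coordinate vectors indexed by $J$. Put $W_i=W_{i-1}+\operatorname{Span}\{b^i\}$. All these spaces have dimension at most $\ell/2$. Call trial $i$ *good* if it is short, returns only walls in $J$, and satisfies

$$\operatorname{dist}(b^i,W_{i-1})\ge1/2.\tag{20}$$

Given $A$ and the earlier trials, (20) fails with probability at most $e^{-\ell/21}\le\beta/2$, by (P3). Therefore

$$\Pr(\text{all trials are good})\ge\beta(\beta/2)^h\ge e^{-\ell^2}.\tag{21}$$

For the opposite estimate, fix $b^1,\dots,b^h$ satisfying (20). Write

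$$b^i=\bar b^i+\lambda_ie_i,\qquad\bar b^i\in W_{i-1},\quad e_i\perp W_{i-1},\quad\|e_i\|=1,\quad\tfrac12\le\lambda_i\le1,$$

and define

$$\zeta_i=\frac{Ae_i-\lambda_iu^i}{\sqrt{1+\lambda_i^2}}.$$

Let $\mathcal G_{i-1}$ be the $\sigma$-field generated by $u^1,\dots,u^{i-1}$ and the restriction of $A$ to $W_{i-1}$. The Gaussian vectors $\zeta_i$ and $u^i+\lambda_iAe_i$ are uncorrelated, and they are jointly independent of $\mathcal G_{i-1}$. It follows that $\zeta_i\sim N(0,I/n)$ is independent of $(\mathcal G_{i-1},v^i)$.

Put $\gamma=1/(12N^{3/2})$. By (17)–(19), the point $x^i$ that ends a good trial satisfies

$$\|x^i\|\le4/\chi,\qquad\|A^Tx^i\|\le6/\sqrt r\le\gamma/10,\qquad(v^i)^Tx^i\le-\gamma.$$

Thus $(u^i)^Tx^i\le-0.9\gamma$, and we obtain

$$\|x^i\|\le4/\chi,\qquad\zeta_i^Tx^i\ge\gamma/5.\tag{22}$$

Now prescribe the starting configuration. For each trial, prescribe also the sequence of at most $j_0$ pieces returned, using only walls in $J$. There are at most $2^MT(3r)^{\ell h}$ prescriptions.

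For a fixed prescription, simulate the algorithm with the values and gradients of the prescribed pieces, whether or not they are active. The last point $x^i$ of the $i$th simulation is then a fixed function of $v^i$, $v_1,\dots,v_{t-1}$ and $(a_j)_{j\in J}$. It is therefore determined by $(\mathcal G_{i-1},v^i)$. Given these, (22) has probability at most $\exp(-n\gamma^2\chi^2/800)$, by the Gaussian tail bound. The events (22) for the earlier trials belong to $\mathcal G_{i-1}$, so these bounds multiply.

Summing over the prescriptions and comparing with (21), we get

$$\frac{hn\gamma^2\chi^2}{800}\le M\ln2+\ln T+\ell h\ln(3r)+\ell^2\le Cmn.$$

The left side is at least $c\,rn\chi^2/N^3\ge c\,mn/c_0^3$. This is a contradiction for small $c_0$. □

**Theorem 4.1** *Let $r\ge2$, $0<\varepsilon\le1/r$, $0\le\eta\le\varepsilon$, $m\ge1$ and $n\ge r^2\ln r$. With $mn$ bits of storage, the complexity of $\mathcal F(n,r,\eta)$ is at least*

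$$c\,r\left[1+\Big(\frac{\chi^2r}{m}\Big)^{1/3}\right].$$

*Proof* If $\eta=0$ or $N=0$, the result follows from Lemma 4.1.

Otherwise, suppose that the conclusion of Lemma 4.2 holds and that one of the first $T$ points satisfies $\phi_N(x)\le-2$. Such a point satisfies (19) for every $t$, so all stages have ended by then. As $T\le j_0N/2$, at least half of the stages are short. By Lemma 4.3 and Markov's inequality, this has probability at most $1/5$.

Hence, for every random string, the algorithm succeeds within $T$ evaluations with probability at most $1/4$ over the instance. This is less than $0.95\cdot2/3$. The complexity therefore exceeds $T\ge c\,r(\chi^2r/m)^{1/3}$. □

## 5 Strongly convex functions

The matrices in [22] equal a multiple of the identity off a small subspace. We now consider objective functions with a similar structure. For $\kappa,\Gamma\ge1$, let $\mathcal S(n,r,\kappa,\Gamma)$ consist of the 1-strongly convex functions that have a minimizer in the unit ball and satisfy $|f(0)|\le\Gamma$ and

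$$\|g\|\le\Gamma(1+\|x\|),\qquad f(x+\xi)\le f(x)+g^T\xi+\frac\kappa2\|\xi\|^2,\tag{23}$$

for all $x$, all $g\in\partial f(x)$ and all $\xi\perp V$. Again $V$ is an unknown subspace of dimension at most $r$. No smoothness is required along $V$.

**Theorem 5.1** *Let $r\ge2$, $0<\varepsilon\le1/2$ and $\hat L=\ln(n\Gamma/\varepsilon)$. Suppose that $n\ge Cr^2\hat L^3$ and $m\ge C\hat L$. With $mn$ bits of storage, the complexity of $\mathcal S(n,r,\kappa,\Gamma)$ is at most*

$$C\hat L^6\,r\big[\kappa+(\kappa r/m)^{1/3}\big].$$

*If also $\kappa\ge7$ and $\Gamma\ge3r$, it is at least $c\,r[1+(r/m)^{1/3}]$.*

*Proof* For the upper bound, suppose that $f(x_0)-f(x^*)\le\Delta$, where $\varepsilon\le\Delta\le\Gamma$. Initially $x_0=0$ and $\Delta=\Gamma$. We show how to halve $\Delta$.

Store a number $f_0$ with $\Delta\le f(x_0)-f_0\le2\Delta$, and put

$$h(x)=f(x_0+\sqrt{2\Delta}\,x)-f_0,\qquad\tilde h(x)=\inf_{0<\lambda\le1}\frac{h(\lambda x)}\lambda.$$

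The function $h$ is nonnegative and has its minimizer in the unit ball. The function $\tilde h$ is convex, being a partial minimum of the perspective of $h$. Also $\min h\le\tilde h\le h$.

Since $\tilde h(tv)\le th(v)$ for $t\ge1$, every subgradient $g$ of $\tilde h$ satisfies $g^Tv\le h(v)$ for all $v$. Taking $\|v\|=1$ and using (23) gives $\|g\|\le9\Gamma^2$. By (23) we also have $\|Qg(x_0)\|^2\le2\kappa\Delta$. Hence $h(v)\le5\Delta$ when $v\perp V$ and $\|v\|=\kappa^{-1/2}$, which gives $\|Qg\|\le5\sqrt\kappa\Delta$. Thus Theorem 3.1 applies to $\tilde h/(9\Gamma^2)$, with accuracy $\Delta/(36\Gamma^2)$ and $\chi\le20\sqrt\kappa$.

It remains to compute an approximate subgradient of $\tilde h$ at a point $x$ requested by Algorithm 3. Fix a tolerance $\epsilon_1\le\Delta/2$. Let $l_\lambda$ be the linearization of $h$ at $\lambda x$, lowered by less than $\epsilon_1$ so that $l_\lambda(0)$ is a multiple of $\epsilon_1$. For $\lambda\in[0,1]$, the derivatives of these functions along the vector $x$ are bounded by a number $B$ that is polynomial in $n\Gamma/\varepsilon$. Note that every affine minorant $l$ of $h$ with $l(0)\ge0$ is a minorant of $\tilde h$.

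If $l_1(0)\ge0$, take $l=l_1$ and $\lambda=1$. Otherwise, since $l_0(0)>0$, bisection finds $\lambda'<\lambda\le\lambda'+\epsilon_1$ with $l_{\lambda'}(0)\ge0>l_\lambda(0)$. Let $l$ be the convex combination of these two functions with $l(0)=0$. In this case

$$\lambda\ge\frac{\Delta}{4B},\qquad\lambda\,l(x)=l(\lambda x)\ge h(\lambda x)-(2B+1)\epsilon_1.$$

In both cases, a choice with $\ln(1/\epsilon_1)=O(\hat L)$ gives

$$l(x)\le\tilde h(x)\le h(\lambda x)/\lambda\le l(x)+\varepsilon_M,$$

where $\varepsilon_M$ is the rounding unit of this application of Algorithm 3. So the slope of $l$ is an $\varepsilon_M$-subgradient, and it is a fixed function of $x$. It is delivered, up to rounding, with $O(\hat L)$ evaluations and $O(n\hat L)$ further bits.

The same inequalities give $h(\lambda x)\le\tilde h(x)+\varepsilon_M$. Keeping the best point evaluated, with rounding, therefore yields a point with error at most $\Delta/2$. Repeating this $O(\hat L)$ times proves the upper bound.

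For the lower bound, take (18) with $\eta=\varepsilon=1/r$, and suppose first that $N\ge1$. Define

$$f(x)=4\beta+2\sqrt{\beta^2+(a-\beta)_+^2},\qquad a=\phi_N(x)+3,\quad\beta=\|x\|^2/4.$$

The function $\beta+\sqrt{\beta^2+(a-\beta)_+^2}$ is convex and nondecreasing in $a,\beta\ge0$. Hence $f$ is 1-strongly convex.

Since $\|x\|-1\le\beta$, deleting the second term of (18) does not change $f$. After this deletion $a$ is constant along $V^\perp$. For fixed $a$, the function $f$ is continuously differentiable in $\beta$, with $2\le f_\beta\le6$ and $f_{\beta\beta}\le4/\beta$ almost everywhere. Thus the second part of (23) holds with $\kappa=7$. On the singular value event of Sect. 4, we also have $\|g\|\le2r+3\|x\|$ and $|f(0)|\le6$.

Moreover $f\ge\max\{2a,6\beta\}$, and $f\le3/2$ at the point $x^*$ of Sect. 4. So the minimizer of $f$ lies in the unit ball, and every $\frac12$-optimal point satisfies $\phi_N(x)\le-2$. One evaluation of $\phi_N$ gives an evaluation of $f$ by the chain rule, without storage. The proof of Theorem 4.1 now gives the bound.

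If $N=0$, apply Lemma 4.1 in the same way to $\frac12\|x\|^2+2\sqrt r\max_{j\le r}|x_j-b_j|$. □

## 6 Conclusions

We have determined, up to logarithmic factors, how the number of evaluations depends on storage when the subgradients of a convex function lie near a subspace of dimension $r$. The result holds for $\eta\le\varepsilon\le1/r$, with $n/r^2$ and $m$ at least polylogarithmic. A basis of the subspace can be replaced by short reduced vectors. The price is a trust region of radius about $\sqrt{m/r}/\chi$, and the lower bound shows that no other use of the storage does substantially better. The same exponent $1/3$ governs the strongly convex class of Sect. 5 for fixed $\kappa\ge7$.

These results concern evaluations and stored bits. We have not bounded the arithmetic cost of Algorithm 3, which uses exact centroids and reads dense Gaussian matrices from the free random string. The upper bounds apply to smooth functions, but the lower bounds use functions whose evaluations reveal one wall at a time. We do not know whether a Lipschitz continuous gradient permits a better trade-off. The sharp trade-off for $\eta\gg\varepsilon$, and for $r\le n\ll r^2$, is also not settled here.

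## References

1. Blanchard, M.: Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720 (2024)
2. Blanchard, M., Zhang, J., Jaillet, P.: Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. arXiv:2302.04963 (2023)
3. Blanchard, M., Zhang, J., Jaillet, P.: Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096 (2023)
4. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. Adv. Neural Inf. Process. Syst. **32** (2019)
5. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle. Adv. Neural Inf. Process. Syst. **33** (2020)
6. Chen, X., Peng, B.: Memory-query tradeoffs for randomized convex optimization. In: Proceedings of the 64th IEEE Symposium on Foundations of Computer Science (2023)
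7. Dasgupta, S., Gupta, A.: An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms **22**, 60–65 (2003)
8. Gill, P.E., Leonard, M.W.: Reduced-Hessian quasi-Newton methods for unconstrained optimization. SIAM J. Optim. **12**, 209–237 (2001)
9. Gladin, E.: Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448 (2026)
10. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
11. Liu, D.C., Nocedal, J.: On the limited memory BFGS method for large scale optimization. Math. Prog. **45**, 503–528 (1989)
12. Marsden, A., Sharan, V., Sidford, A., Valiant, G.: Efficient convex optimization requires superlinear memory. arXiv:2203.15260 (2022)
13. Menart, M., Nikolov, A., Shamir, O.: Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827 (2026)
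14. Milman, V.D.: A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. Funct. Anal. Appl. **5**, 288–295 (1971)
15. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complex. **10**, 451–463 (1994)
16. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
17. Nemirovski, A., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Nesterov, Y.: Inexact high-order proximal-point methods with auxiliary search procedure. SIAM J. Optim. **31**, 2807–2828 (2021)
19. Siegel, D.: Implementing and modifying Broyden class updates for large scale optimization. Report DAMTP 1992/NA12, University of Cambridge (1992)
20. Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. In: Eldar, Y.C., Kutyniok, G. (eds.) Compressed Sensing, pp. 210–268. Cambridge University Press, Cambridge (2012)
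21. Wang, Z., Hutter, F., Zoghi, M., Matheson, D., de Freitas, N.: Bayesian optimization in a billion dimensions via random embeddings. J. Artif. Intell. Res. **55**, 361–387 (2016)
22. Wang, Z.-H., Yuan, Y.-X.: A subspace implementation of quasi-Newton trust region methods for unconstrained optimization. Numer. Math. **104**, 241–269 (2006)
23. Woodworth, B., Srebro, N.: Open problem: the oracle complexity of convex optimization with limited memory. arXiv:1907.00762 (2019)
24. Yu, J., Blanchard, M.: Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320 (2026)
25. Zhang, L., Mahdavi, M., Jin, R., Yang, T., Zhu, S.: Recovering the optimal solution by dual random projection. In: Proceedings of the 26th Conference on Learning Theory (2013)
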